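# Beyond the small ball rate: relative error regression for censored functional time series with Gaussian-type covariates in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relative error regression of a bounded, positive, right-censored response on an α-mixing covariate in a separable Banach space. If the regression operator is Lipschitz and small ball probabilities decay like $\exp(-h^{-1/\beta})$, the almost sure bound of Fetitah et al. (2021) is at best $(\log n)^{-\beta}$. We construct a faster estimator in two situations: the covariate has a bounded density with respect to a known Gaussian measure, or it has an unknown Gaussian law and admits a polynomially accurate discretization. For every norm, the $L^2$ error is almost surely $O((\log n)^{-\beta-1/2})$. Under a series condition, satisfied by Brownian and fractional Brownian motion in the supremum norm, it is $O((\log n)^{-\beta-1})$, and this rate is optimal. Both bounds hold at almost every curve up to a factor $(\log\log n)^{1/2+\varepsilon}$. Any polynomial mixing rate and a bounded fourth conditional inverse moment suffice.

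**Keywords:** Almost sure convergence · α-mixing · Censored data · Functional data analysis · Gaussian measures · Relative error.

**Mathematics Subject Classification:** Primary 62G08 · Secondary 62G20, 60G15.

## 1. Introduction

Nonparametric regression on curves is usually analyzed through the small ball probability $\varphi_x(h)$, the chance that the covariate falls within distance $h$ of a curve $x$ (Ferraty and Vieu, 2006). This probability is exponentially small for the standard stochastic processes. Rates are then logarithmic, and they are determined by the bias.

Relative error prediction (Park and Stefanski, 1998) was developed for functional covariates by Demongeot et al. (2016), and for independent censored data by Fetitah et al. (2020). For censored α-mixing data, the main theorem of Fetitah et al. (2021) states, in the Lipschitz case, that the kernel estimator satisfies

$$|\widetilde r_n(x)-r(x)|=O(h)+O_{\rm a.s.}\Big(\sqrt{\log n/(n\varphi_x(h))}\Big).\tag{1}$$

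Later work includes local linear estimators for censored responses (Bouhadjera and Ould Saïd, 2022) and for dependent curves (Matsuoka and Torrent, 2026). For a Brownian covariate, no bandwidth makes the bound (1) smaller in order than $(\log n)^{-1/2}$.

Rates of this kind are minimax at a prescribed curve (Mas, 2012) and for a least favourable design (Meister, 2016). Neither fact excludes faster convergence at typical curves of a Gaussian design. In Hilbert spaces, integrated errors have been studied in operator learning. Adcock et al. (2024) analyze Hermite approximation of Lipschitz maps, Adcock et al. (2025) bound the minimax risk, and Liu (2026) obtains sharp rates under product measures. We claim no new exponent for Hilbert norms. However, these norms exclude simple features of a curve, such as its maximum. For the supremum norm we know of no earlier determination of the optimal rate.

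This paper improves the bias term of (1), for Gaussian-type covariates and with a different estimator. In $L^2$, the gain is a factor $\sqrt{\log n}$ for every norm. Under a series condition it is a factor $\log n$, which is the largest possible. For Brownian motion and the supremum norm, $(\log n)^{-1/2}$ becomes $(\log n)^{-3/2}$. The same gains hold at almost every curve, up to a power of $\log\log n$.

The Euclidean gradient bound used in Hilbert spaces yields the first gain. The second rests on a dimension-free inequality for functions that are Lipschitz in $\ell_\infty$ (Lemma A.1). It is a continuous counterpart of the relation between sensitivity and Fourier degree on the discrete cube (O'Donnell, 2014). Related influence inequalities appear in Keller et al. (2012) and Austin (2016).

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 applies them to standard processes. The proofs are in the Appendix.

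## 2. Model

### 2.1 Background

Let $(X_i,Y_i)_{i\ge1}$ be strictly stationary. The covariate has law $\mu$ on a separable Banach space $(\mathcal F,\|\cdot\|)$. The response is positive, with continuous distribution function $F$ and finite upper endpoint $\tau_F$. The mean squared relative error is minimized by

$$r(x)=g_1(x)/g_2(x),\qquad g_l(x)=\mathbb E[Y^{-l}\mid X=x].$$

Note that $0<r\le\tau_F$ and $g_2\ge\tau_F^{-2}$.

We keep the censoring model of Fetitah et al. (2021). The positive variables $C_i$ are i.i.d. and independent of $(X_i,Y_i)_{i\geq1}$. Their survival function $\bar G$ is continuous, and $\bar G(\tau_F)>0$. One observes $X_i$, $T_i=Y_i\wedge C_i$ and $\delta_i=\mathbb 1\{Y_i\le C_i\}$. The Kaplan–Meier estimator of $\bar G$ is

$$\bar G_n(t)=\prod_{i:\,T_{(i)}\le t}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big),$$

where $\delta_{(i)}$ accompanies the order statistic $T_{(i)}$. Terms multiplied by $\delta_i=0$ are always read as zero.

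### 2.2 Construction of the estimator

We estimate $r$ on a Borel set $\mathcal N\subset\mathcal F$, such as a ball or the whole space. Let $\mathcal L$ be the set of 1-Lipschitz functions $\mathcal F\to[-1,1]$. Fix $\theta>0$, and put $N_m=2^{2^m}$ and $n_m=\lceil N_m^{1/\theta}\rceil$. For $n_m\le n<n_{m+1}$, write $N=N_m$ and $q=N^4$. Thus $\log N\asymp\log n$ and $m\asymp\log\log n$.

**Step 1: reference law.** If a dominating Gaussian measure $\nu$ is known, put $\widehat\nu=\nu$ and let $P_m$ be the identity.

Otherwise, put $J=\lfloor e^{\sqrt{\log N}}\rfloor$ and $P_m=\iota_J\pi_J$, where $\pi_J:\mathcal F\to\mathbb R^J$ and $\iota_J:\mathbb R^J\to\mathcal F$ are the discretization maps of (A3) below. From $\pi_JX_1,\dots,\pi_JX_{n_m}$ compute the empirical mean and the square root of the empirical covariance matrix. Together they form a vector $\widehat\vartheta$ with $Q=J+J^2$ coordinates. Consider the grids

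$$\Gamma_s=N^{-5}\big(\mathbb Z+s/(Q+1)\big),\qquad s=0,\dots,Q.$$

Each coordinate is at distance less than $N^{-5}/(2Q+2)$ from at most one grid. Take the first grid to which no coordinate is that close, and round $\widehat\vartheta$ down to it. This gives a vector $u$ and a matrix $R$. Let $\widehat\nu$ be the law of $\iota_J(u+R\zeta)$, with $\zeta$ standard normal in $\mathbb R^J$.

**Step 2: features.** Given $f_1,\dots,f_i\in\mathcal L$, define

$$E_i(f)=\min_{b\in\mathbb R^i}\Big\{\Big\|f-\sum_{l\le i}b_lf_l\Big\|^2_{L^2(\widehat\nu)}+|b|^2\Big\}.$$

For $i=0,\dots,q-1$, choose $f_{i+1}\in\mathcal L$ with $E_i(f_{i+1})\ge\frac12\sup_{\mathcal L}E_i$. These choices are fixed in advance for each of the countably many possible $\widehat\nu$. Put $\mathbf f(x)=(f_l(P_mx))_{l\le q}$.

**Step 3: fit.** Set $\widehat r_n(x)=\widehat b\cdot\mathbf f(x)$, where $\widehat b$ minimizes

$$\frac1n\sum_{i=1}^n\frac{\mathbb 1_{\mathcal N}(X_i)\,\delta_i}{\bar G_n(T_i)}\Big(\frac{T_i-b\cdot\mathbf f(X_i)}{T_i}\Big)^2+|b|^2 .$$

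**Remark 2.1.** The rounding in Step 1 is a device from replicable estimation (Dixon et al., 2023). Step 2 is a penalized weak greedy algorithm (Binev et al., 2011). It involves an infinite-dimensional optimization, and we make no claim about its computational cost.

## 3. Assumptions and main results

### 3.1 General context

The letters $c,c'$ denote positive constants that may change from line to line. For a Gaussian measure $\nu$ on $\mathcal F$ with mean $x_0$, put

$$\psi(h)=-\log\nu\{x:\|x-x_0\|\le h\}.$$

**Definition 3.1.** The mixing coefficient $\alpha(n)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $k\ge1$, $A\in\sigma((X_i,Y_i),i\le k)$ and $B\in\sigma((X_i,Y_i),i\ge k+n)$.

### 3.2 Almost sure rates

We work in the model of Section 2.1, under the following assumptions.

**(A1)** $\alpha(n)=O(n^{-a})$ for some $a>0$, and $\theta\le\min(a,1/2)/300$.

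**(A2)** On $\mathcal N$, the operator $r$ is Lipschitz and $\mathbb E[Y^{-4}\mid X=x]$ is bounded.

**(A3)** There is a Gaussian measure $\nu$ for which one of the following holds.

- (i) The measure $\nu$ is known, and $\mu(B\cap\mathcal N)\le c\,\nu(B)$ for all Borel sets $B$.
- (ii) The law $\mu=\nu$ is unknown. There are known linear maps $\pi_J,\iota_J$, with norms at most polynomial in $J$, such that $\mathbb E\|X-\iota_J\pi_JX\|^2=O(J^{-c})$.

**(A4)** $\psi(h)=O(h^{-1/\beta})$ as $h\to0$, for some $\beta>0$.

The optimal rate requires one more condition, with the same $\beta$.

**(S)** The measure $\nu$ is the law of an almost surely convergent series $x_0+\sum_{j\ge1}\xi_je_j$, with $\xi_j$ independent standard normal and

$$\sup_{\ell\in\mathcal F^*,\,\|\ell\|\le1}\ \sum_{j\ge J}|\ell(e_j)|\le cJ^{-\beta},\qquad J\ge1 .$$

Estimates of this type are used in small deviation theory (Lifshits and Simon, 2005). The estimator uses neither this expansion, nor $\beta$, nor the Lipschitz constant of $r$.

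**Theorem 3.2.** *Assume (A1)–(A4). Then, almost surely,*

$$\Big(\int_{\mathcal N}(\widehat r_n-r)^2\,d\mu\Big)^{1/2}=O(\rho_n),\tag{2}$$

*and, for $\mu$-almost every $x\in\mathcal N$ and every $\varepsilon>0$,*

$$|\widehat r_n(x)-r(x)|=o\big(\rho_n(\log\log n)^{1/2+\varepsilon}\big).\tag{3}$$

*Here one may take:*

- *(a) $\rho_n=(\log n)^{-\beta-1/2}$, without further conditions;*
- *(b) $\rho_n=(\log n)^{-\beta-1}$, if $\nu$ satisfies (S);*
- *(c) $\rho_n=(\log n/\log\log n)^{-\beta-1}$, if some Gaussian measure $\nu'$ satisfies (S) and $c\operatorname{Var}_{\nu'}\ell\le\operatorname{Var}_\nu\ell\le c'\operatorname{Var}_{\nu'}\ell$ for all $\ell\in\mathcal F^*$.*

### 3.3 Optimality

Consider independent observations with $X_i\sim\nu$, $Y_i=r(X_i)U_i$ and exponential censoring. The $U_i$ are independent of the covariates. They have a fixed continuous law with compact support in $(0,\infty)$, scaled so that $\mathbb EU^{-1}=\mathbb EU^{-2}$. Then $r$ is the relative error regression.

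**Theorem 3.3.** *Let $\nu$ be a Gaussian measure on $\mathcal F$ with $\psi(h)\asymp h^{-1/\beta}$ as $h\to0$. Let $\check r_n$ be any estimators in this model, possibly depending on $\nu$, and let $0<\eta_n\to0$. There is a 1-Lipschitz $r:\mathcal F\to[1,3]$ such that, with positive probability,*

$$\limsup_n\frac{\|\check r_n-r\|_{L^2(\nu)}}{\eta_n(\log n)^{-\beta-1}}=\infty
\quad\text{and}\quad
\nu\Big\{x:\limsup_n\frac{|\check r_n(x)-r(x)|}{\eta_n(\log n)^{-\beta-1}}=\infty\Big\}>0 .$$

**Remark 3.4 (comparison with (1)).** Let $\mathcal N$ be open, $x\in\mathcal N$ and $\psi(h)\asymp h^{-1/\beta}$. By (A3) and Anderson's inequality, $\varphi_x(h)\le ce^{-\psi(h)}$ for small $h$. Hence (1) requires $h\ge c(\log n)^{-\beta}$, and (3) is faster in all three cases.

Fetitah et al. (2021) assume $a>2$, a bound on joint small ball probabilities, inverse moments of all orders, and regularity of both $g_1$ and $g_2$. Conditions (A1) and (A2) relax these requirements. On the other hand, (A3) and (A4) are additional, and (3) allows a null set of exceptional curves.

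**Remark 3.5 (exceptional curves).** If a Lipschitz constant $L$ of $r$ is known, the two estimators can be combined. Let $r_n^*(x)$ be the point of $[\widetilde r_n(x)-Lh,\widetilde r_n(x)+Lh]$ nearest to $\widehat r_n(x)$. Put

$$r_h(x)=\frac{\mathbb E[g_1(X)K(\|X-x\|/h)]}{\mathbb E[g_2(X)K(\|X-x\|/h)]},$$

where $K$ is the kernel of $\widetilde r_n$. This is an average of $r$ over the ball of radius $h$, so $|r_h(x)-r(x)|\le Lh$ when that ball lies in $\mathcal N$. Since projection on an interval is a contraction,

$$|r_n^*(x)-r(x)|\le\min\{2Lh,\ |\widehat r_n(x)-r(x)|\}+|\widetilde r_n(x)-r_h(x)| .$$

The last term is the stochastic error in (1). So $r_n^*$ keeps that bound, while its bias term is improved wherever (3) holds.

## 4. Applications

In the examples below, $\psi(h)\asymp h^{-1/\beta}$; see Li and Shao (2001). For Gaussian processes with Hölder paths in $C[0,1]$, sampling on a regular grid and linear interpolation provide the maps in (A3)(ii).

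### 4.1 Brownian motion and diffusions

Take $C[0,1]$ with the supremum norm. The supremum in (S) then equals $\sup_t\sum_{j\ge J}|e_j(t)|$. Level $k$ of the Lévy–Ciesielski expansion consists of $2^k$ functions of height $2^{-k/2-1}$ with non-overlapping supports. Hence Wiener measure satisfies (S) with $\beta=1/2$, and the optimal rate in (2) is $(\log n)^{-3/2}$.

Now let $dX(t)=b(X(t))\,dt+dB(t)$ and $X(0)=0$, with an unknown Lipschitz drift $b\in C^1$. The density of $X$ with respect to Wiener measure is

$$\exp\Big\{\int_0^{x(1)}b(y)\,dy-\frac12\int_0^1(b^2+b')(x(t))\,dt\Big\}.$$

It is bounded on every ball $\mathcal N$. So (A3)(i) holds there, and we may again take $\rho_n=(\log n)^{-3/2}$.

### 4.2 Fractional Brownian motion

Fractional Brownian motion with Hurst index $\beta\in(0,1)$ has the expansion

$$\sum_{i,l\in\mathbb Z}2^{-i\beta}\xi_{il}\{\Psi(2^it-l)-\Psi(-l)\},$$

where $\Psi$ is a Schwartz function (Ayache and Taqqu, 2003). For $k\ge1$, retain the indices with $-k/(1-\beta)\le i\le k$ and $|l|\le2^{1+(k+\max(i,0))/2}$. These sets increase with $k$ and have $O(2^k)$ elements.

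Uniformly in $t\in[0,1]$, the absolute values of the coefficient functions with $i>k$ sum to $O(2^{-k\beta})$. The other omitted ones sum to $O(2^{-k})$. For $i\ge0$ this follows from the decay of $\Psi$, and for $i<0$ from the bound $c2^{i(1-\beta)}(1+|l|)^{-3}$. Thus (S) holds in the supremum norm, and the optimal rate in (2) is $(\log n)^{-\beta-1}$. The Hurst index need not be known.

Part (c) covers centred Gaussian processes with stationary increments, started at zero, whose spectral density lies between two constant multiples of that of fractional Brownian motion. Their small ball estimate follows from Anderson's inequality.

## Conclusions

For Gaussian-type covariates satisfying (A1)–(A4) with $\psi(h)\asymp h^{-1/\beta}$, the rate in (1) can be improved at almost every curve, whatever the norm. Under (S), the optimal almost sure $L^2$ rate is $(\log n)^{-\beta-1}$. Two gaps remain. For a general Gaussian measure and norm, our upper and lower bounds differ by a factor $\sqrt{\log n}$. We also do not know the best iterated logarithmic factor in (3).

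## Appendix

**Proof of Theorem 3.2.** Define the Kolmogorov width

$$d_N(\nu)=\inf_{\dim V\le N}\ \sup_{f\in\mathcal L}\operatorname{dist}_{L^2(\nu)}(f,V).$$

Let $X\sim\nu$ be defined on any probability space. If an $N$-dimensional space of random variables approximates every $f(X)$, $f\in\mathcal L$, within $\varepsilon$ in $L^2$, then conditioning on $X$ gives $d_N(\nu)\le\varepsilon$. In particular, with $\mathcal W$ the quadratic Wasserstein distance,

$$d_N(\nu_1)\le d_N(\nu_2)+\mathcal W(\nu_1,\nu_2).\tag{4}$$

Let $\mathsf H_{\mathbf p}$ be the orthonormal Hermite polynomials, indexed by multi-indices $\mathbf p=(p_j)$. Let $\widehat\Phi(\mathbf p)$ be the Hermite coefficients of a function $\Phi$. Put

$$w_{l,i}=\mathbb 1_{\mathcal N}(X_i)\,\delta_iT_i^{-l}/\bar G(T_i),$$

and define $\widehat w_{l,i}$ in the same way with $\bar G_n$. We use five lemmas.

**Lemma A.1.** *There is a universal constant $c$ such that, for every $M$ and every $\Phi:\mathbb R^M\to\mathbb R$ that is 1-Lipschitz for $|\cdot|_\infty$,*

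$$\sum_{\mathbf p}\Big(\sum_{j\le M}p_j^{1/4}\Big)^2\widehat\Phi(\mathbf p)^2\le c .$$

**Lemma A.2.** *For a Gaussian measure satisfying (A4), $d_N(\nu)=O(\rho_N)$ in each of the cases (a), (b) and (c).*

**Lemma A.3.** *The features of Step 2 satisfy $\sup_{\mathcal L}E_q\le4d_N(\widehat\nu)^2+cN^{-2}$.*

**Lemma A.4.** *Assume (A1). For each $m$, let $\mathcal C_m$ be a deterministic family of at most $N_m^{22}$ functions of $(X,Y,C)$. Suppose that all of them are bounded in absolute value by one square-integrable function $W$. Then, almost surely,*

$$\max_{\phi\in\mathcal C_m}\Big|\frac1n\sum_{i\le n}\phi(X_i,Y_i,C_i)-\mathbb E\phi\Big|=O(N^{-21}).$$

**Lemma A.5.** *Under (A1) and (A2), $n^{-1}\sum_{i\le n}|\widehat w_{l,i}-w_{l,i}|=O(N^{-7})$ almost surely, for $l=1,2$.*

We first deduce the theorem from these lemmas.

*Reference law.* Under (A3)(ii), let $\vartheta$ be the population version of $\widehat\vartheta$. The quantities $J$, $\|\pi_J\|$ and $\|\iota_J\|$ are at most $N^{o(1)}$. Apply Lemma A.4 to the coordinates of $\pi_JX/\|\pi_J\|$ and their products. Since $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive semidefinite matrices, $|\widehat\vartheta-\vartheta|_\infty\le N^{-10}$ eventually.

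On the selected grid, $\widehat\vartheta$ and $\vartheta$ therefore have the same rounding. So $\widehat\nu$ is eventually one of $Q+1$ deterministic measures, each within $\mathcal W$-distance $N^{-4}$ of the law of $P_mX$. Under (A3)(i) there is only one candidate. All bounds below are uniform over the candidates.

*Bias.* Extend $r$ from $\mathcal N$ to a bounded Lipschitz function on $\mathcal F$. It is a constant multiple of some $f\in\mathcal L$. Every negative power of $J$ is $o(\rho_N)$. Hence (4) and Lemmas A.2 and A.3 provide $b$, with $|b|\le1$, such that

$$\Big\|f-\sum_l b_lf_l\Big\|^2_{L^2(\widehat\nu)}+|b|^2=O(\rho_N^2).$$

The function inside the norm is $(1+N^2)$-Lipschitz. Under (A3)(ii), replacing $\widehat\nu$ by the law of $P_mX$ thus changes its norm by $O(N^{-2})$. Replacing $f(P_mX)$ by $f(X)$ then costs $o(\rho_N)$. In both cases of (A3), since $g_2$ is bounded on $\mathcal N$,

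$$\min_b\Big\{\int_{\mathcal N}g_2\,(r-b\cdot\mathbf f)^2d\mu+|b|^2\Big\}=O(\rho_N^2).$$

Let $b_m$ be the minimizer, and put $r_m=b_m\cdot\mathbf f$. Then $|b_m|=O(1)$, and $g_2\ge\tau_F^{-2}$ gives

$$\int_{\mathcal N}(r_m-r)^2d\mu=O(\rho_{N_m}^2).\tag{5}$$

*Stochastic error.* We have $\mathbb E[w_{l,i}\mid X_i]=\mathbb 1_{\mathcal N}(X_i)g_l(X_i)$. Thus, for each candidate, $b_m=(I+A)^{-1}v$, where

$$A=\mathbb E[w_{2,1}\mathbf f(X_1)\mathbf f(X_1)^\top],\qquad v=\mathbb E[w_{1,1}\mathbf f(X_1)].$$

Likewise $\widehat b=(I+\widehat A)^{-1}\widehat v$, with empirical means and weights $\widehat w_{l,i}$.

Apply Lemma A.4 to all entries for all candidates, and then Lemma A.5. The entries of $\widehat A-A$ and $\widehat v-v$ are uniformly $O(N^{-7})$. As $q=N^4$ and $\widehat A$ is positive semidefinite,

$$|\widehat b-b_m|=\big|(I+\widehat A)^{-1}\{\widehat v-v-(\widehat A-A)b_m\}\big|=O(N^{-3}).$$

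Since $|\mathbf f|\le N^2$, we obtain $\sup_x|\widehat r_n(x)-r_m(x)|=O(N^{-1})$. With (5) and $\rho_N\asymp\rho_n$, this proves (2).

Finally, fix a realization for which these bounds hold. The function $r_m$ does not change for $n_m\le n<n_{m+1}$. By (5), the series

$$\sum_m m^{-1-2\varepsilon}\rho_{N_m}^{-2}(r_m-r)^2$$

is $\mu$-integrable on $\mathcal N$. Its terms therefore tend to zero almost everywhere. Taking $\varepsilon$ rational proves (3). ∎

**Proof of Lemma A.1.** For $\omega=(j,u,\zeta)\in\{1,\dots,M\}\times(0,\pi/2)\times\mathbb R$, let $R_\omega z$ be obtained from $z$ by replacing $z_j$ with $z_j\cos u+\zeta\sin u$. Let $\Pi$ be the product of counting measure, $u^{-3/2}du$ and the standard normal law. For $\lambda\ge0$, define

$$\Delta_\omega(z)=|\Phi(z)-\Phi(R_\omega z)|,\qquad S_\lambda(z)=\int(\Delta_\omega(z)-\lambda)_+\,\Pi(d\omega),\qquad S=S_0 .$$

We have $\Delta_\omega(z)\le u(|z_j|+|\zeta|)$. Hence $S_\lambda(z)$ is finite, continuous in $\lambda$, and decreases to zero as $\lambda\to\infty$. We claim that, for standard normal $z$,

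$$\mathbb E(S-t)_+\le6\,\mathbb P(S>t),\qquad t>0.\tag{6}$$

Fix $t$, and put $\lambda^*(z)=\inf\{\lambda\ge0:S_\lambda(z)\le t\}$. Each $R_\omega$ is a contraction for $|\cdot|_\infty$, so each $\Delta_\omega$ is 2-Lipschitz. It follows that $S_{\lambda+2|z-z'|_\infty}(z')\le S_\lambda(z)$, and so $\lambda^*$ is 2-Lipschitz.

The set $\Omega=\{\lambda^*>0\}$ is open and equals $\{S>t\}$. On it, $S_{\lambda^*(z)}(z)=t$. Therefore, for all $z$,

$$(S(z)-t)_+=\int\min\{\Delta_\omega(z),\lambda^*(z)\}\,\Pi(d\omega).\tag{7}$$

Let $z\in\Omega$, and consider the path $z(v)=R_{(j,v,\zeta)}z$, $0\le v\le u$. If the path stays in $\Omega$, the variation of $\Phi$ along it is at least $\Delta_\omega(z)$. If it leaves $\Omega$, the variation of $\lambda^*$ up to the first exit is at least $\lambda^*(z)$. In either case,

$$\min\{\Delta_\omega(z),\lambda^*(z)\}\le\int_0^u\big[\mathbb 1_\Omega(|\partial_j\Phi|+|\partial_j\lambda^*|)\big](z(v))\,|z_j'(v)|\,dv .$$

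Outside $\Omega$ this inequality is trivial.

We now use the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986). If $(z,\zeta)$ is standard normal, so is $(z(v),z_j'(v))$. Moreover, $\sum_j(|\partial_j\Phi|+|\partial_j\lambda^*|)\le3$ almost everywhere. Integrating (7) gives

$$\mathbb E(S-t)_+\le3\,\mathbb P(\Omega)\sqrt{2/\pi}\int_0^{\pi/2}u^{-1/2}du=6\,\mathbb P(\Omega),$$

which is (6). Letting $t\downarrow0$ gives $\mathbb ES\le6$. Integrating (6) over $t$ then gives $\mathbb ES^2\le12\,\mathbb ES\le72$.

The function $\int(\Phi-\Phi\circ R_\omega)\,\Pi(d\omega)$ is bounded in absolute value by $S$. By Mehler's formula and Fubini's theorem, its Hermite coefficients are $\widehat\Phi(\mathbf p)\sum_j\gamma(p_j)$, where

$$\gamma(p)=\int_0^{\pi/2}(1-\cos^pu)\,u^{-3/2}du .$$

For $p\ge1$ and $p^{-1/2}\le u\le\frac32p^{-1/2}$, we have $\cos^pu\le e^{-1/2}$. Hence $\gamma(p)\ge cp^{1/4}$. Parseval's identity completes the proof. ∎

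**Proof of Lemma A.2.** We may assume $x_0=0$. Let $X\sim\nu$.

*An expansion valid for every norm.* We select functionals $\ell_1,\ell_2,\dots$ in the dual unit ball. Let $\sigma_j$ be the supremum, over that ball, of the conditional standard deviation of $\ell(X)$ given $\ell_1(X),\dots,\ell_{j-1}(X)$. Choose $\ell_j$ attaining at least $\sigma_j/2$. The $\sigma_j$ are nonincreasing, so successive conditioning gives

$$e^{-\psi(h)}\le\mathbb P(|\ell_j(X)|\le h,\ j\le J)\le(2h/\sigma_J)^J .$$

By (A4), we can take $h=cJ^{-\beta}$ with $\psi(h)\le J$. Hence $\sigma_J\le c'J^{-\beta}$.

Orthonormalize the $\ell_j(X)$ to obtain $\xi_j$, and put $e_j=\mathbb E[\xi_jX]$. Since $\sigma_J\to0$, the $\xi_j$ determine $X$. Martingale convergence gives $X=\sum_j\xi_je_j$ in $L^2$, with

$$\sup_{\|\ell\|\le1}\sum_{j\ge J}\ell(e_j)^2=\sigma_J^2\le cJ^{-2\beta}.\tag{8}$$

If some $\sigma_j$ vanishes, the selection stops and the series is finite.

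*Block estimates.* In case (a), use this expansion and put $\kappa=1/2$. In case (b), use the expansion in (S) and put $\kappa=1$. That series also converges in $L^2$, since it is Gaussian.

For $f\in\mathcal L$, let $\Phi(\xi)=f(\sum_j\xi_je_j)$. For $k\ge0$, put

$$I_k=\{j:2^k\le j<2^{k+1}\},\qquad s_k(\mathbf p)=\sum_{j\in I_k}p_j^{1/4}.$$

Then

$$\sum_{\mathbf p}s_k(\mathbf p)^{2\kappa}\,\widehat\Phi(\mathbf p)^2\le c\,2^{-2k\beta}.\tag{9}$$

To prove (9), it suffices by Fatou's lemma to treat finite sums. Fix the variables outside $I_k$. In case (a), (8) makes $\Phi$ Lipschitz in the remaining variables for the Euclidean norm, with constant $c2^{-k\beta}$. We then use $p^{1/4}\le p$ and the identity

$$\mathbb E(\partial_j\Phi)^2=\sum_{\mathbf p}p_j\widehat\Phi(\mathbf p)^2,\tag{10}$$

as in Adcock et al. (2024). In case (b), (S) gives the same Lipschitz constant for $|\cdot|_\infty$, and we use Lemma A.1. Integration over the fixed variables yields (9).

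*Truncation.* Let $D=2^{k_0}$, and set

$$t_k=D\,2^{(|k-k_0|-2(k-k_0))\beta/(2\kappa)},\qquad\Lambda=\{\mathbf p:s_k(\mathbf p)\le t_k\text{ for all }k\}.$$

By (9),

$$\sum_{\mathbf p\notin\Lambda}\widehat\Phi(\mathbf p)^2\le c\sum_k2^{-2k\beta}t_k^{-2\kappa}=cD^{-2\beta-2\kappa}\sum_k2^{-|k-k_0|\beta}\le c'D^{-2\beta-2\kappa}.\tag{11}$$

It remains to count $\Lambda$. For any $u>0$, the number of admissible multi-indices in block $k$ is at most $e^{ut_k}Z(u)^{2^k}$, where $Z(u)=\sum_{p\ge0}e^{-up^{1/4}}$. Comparison with an integral gives $Z(u)\le1+24u^{-4}$. Consequently $Z(u)\le1+24e^{1-u}$ for $u\ge1$.

For $k\le k_0$, take $u=2^k/t_k$. The logarithm of the count is then at most $c2^k(1+k_0-k)$. For $k=k_0+i$ with $i\ge1$, take $u=2i$. The logarithm is then at most

$$cD\{i\,2^{-i\beta/(2\kappa)}+2^ie^{-2i}\}.$$

Summing over $k$ gives $|\Lambda|\le e^{cD}$. Choosing $D$ of order $\log N$, with $e^{cD}\le N$, proves cases (a) and (b).

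*Case (c).* After centring and rescaling $\nu'$, we can write $X=X'+X''$ with independent Gaussian terms. Here $X'=\sum_j\xi_j'e_j'$ satisfies (S), and $\operatorname{Var}\ell(X'')\le(1-c_0)\operatorname{Var}\ell(X)$ for all $\ell$ and some $c_0\in(0,1)$.

Apply (11), with $\kappa=1$, conditionally on $X''$. It shows that $f(X)$ is within $cD^{-\beta-1}$ of $\sum_{\mathbf p\in\Lambda}\phi_{\mathbf p}$. Each $\phi_{\mathbf p}$ is $\mathsf H_{\mathbf p}(\xi')$ times a function of $X''$, and $\|\phi_{\mathbf p}\|_2\le1$.

Let $\mathcal P$ be the orthogonal projection onto polynomials of degree at most $M$ in the first $M$ variables $\xi_j$ of (8). By (8) and (10),

$$\|f(X)-\mathcal Pf(X)\|_2^2\le c(M^{-2\beta}+M^{-1}).$$

Take $M$ to be a large fixed power of $D$. Then $f(X)$ is within $cD^{-\beta-1}$ of $\sum_{\mathbf p\in\Lambda}\mathcal P\phi_{\mathbf p}$.

Fix $\mathbf p\in\Lambda$. Its support $U$ has at most $\sum_k\min(2^k,t_k)\le cD$ elements. Let $\mathcal G=\sigma(X'',\xi_j':j\in U)$. On the span of $\xi_1,\dots,\xi_M$, diagonalize the quadratic form $y\mapsto\|\mathbb E[y\mid\mathcal G]\|_2^2$. This gives an orthonormal basis $(y_i)$ and eigenvalues $1\ge\lambda_1\ge\lambda_2\ge\cdots$. On vectors orthogonal to all $\xi'_j$, $j\in U$, the form is at most $(1-c_0)\|y\|_2^2$. Hence $\lambda_i\le1-c_0$ for $i>|U|$.

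By Mehler's formula, the variables $\mathbb E[\mathsf H_{\mathbf a}(y)\mid\mathcal G]$ are orthogonal, with squared norms $\prod_i\lambda_i^{a_i}$. Since $\phi_{\mathbf p}$ is $\mathcal G$-measurable, Bessel's inequality applies. It shows that the part of $\mathcal P\phi_{\mathbf p}$ with $\sum_{i>|U|}a_i>c_1D$ has norm at most $(1-c_0)^{c_1D/2}$.

For large $c_1$, the sum of these errors over $\Lambda$ is at most $e^{-D}$. The retained polynomials do not depend on $f$, and their total number is at most $|\Lambda|(M+1)^{cD+c_1D}\le e^{c'D\log D}$. Choosing $D$ of order $\log N/\log\log N$ proves (c). ∎

**Proof of Lemma A.3.** We use a determinant argument familiar from Gaussian process optimization (Srinivas et al., 2010). On $L^2(\widehat\nu)$, let $\mathsf M_i=\sum_{l\le i}f_l\otimes f_l$. Then $E_i(f)=\langle f,(I+\mathsf M_i)^{-1}f\rangle$, which is nonincreasing in $i$. Put $E=\sup_{\mathcal L}E_q\le1$. We have

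$$\log\det(I+\mathsf M_q)=\sum_{i<q}\log(1+E_i(f_{i+1}))\ge q\log(1+E/2)\ge qE/4 .$$

All eigenvalues of $\mathsf M_q$ are at most $q$. For any space $V$ of dimension at most $N$, those after the $N$ largest sum to at most $\sum_l\operatorname{dist}(f_l,V)^2$. Hence

$$\log\det(I+\mathsf M_q)\le N\log(1+q)+q\,d_N(\widehat\nu)^2 .$$

The claim follows from $q=N^4$. ∎

**Proof of Lemma A.4.** Adjoining the independent i.i.d. sequence $(C_i)$ does not change the mixing coefficients. Put $a_0=\min(a,1/2)$, and truncate $\phi$ at level $B=n^{a_0/4}$. The covariance of the truncated variables at lag $j$ is at most $4B^2\alpha(j)$ in absolute value. For $n\ge n_m$, the expected absolute error of the empirical mean is therefore at most

$$cBn^{-a_0/2}+2\,\mathbb EW^2/B\le c'n^{-a_0/4}\le c'N^{-75}.$$

Add $W$ to the family. Cover $[n_m,n_{m+1}]$ by the grid $l_0=n_m$, $l_{i+1}=\lceil l_i(1+N^{-21})\rceil$, which has $O(N^{21}\log N)$ points. By Markov's inequality, the probability that some error at a grid point exceeds $N^{-21}$ is $O(N^{22+21+21-75}\log N)$. This is summable in $m$, so the Borel–Cantelli lemma applies.

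Between $l_i$ and $l_{i+1}$, each centred sum changes by at most $\sum_{l_i<j\le l_{i+1}}(W_j+\mathbb EW)$. By the bounds for $W$ at the grid points, this is $O(l_iN^{-21})$. ∎

**Proof of Lemma A.5.** Let $H(t)=\mathbb P(T\ge t)$ and $H^0(t)=\mathbb P(T\le t,\delta=0)$, with empirical versions $H_n$ and $H_n^0$. Apply Lemma A.4 at $N^{21}$ equally spaced quantile levels of $T$. By monotonicity, both empirical functions have uniform error $O(N^{-21})$.

Put $u=N^{-7}$, and choose $t_N$ with $H(t_N)=u$. Then $t_N\uparrow\tau_F$, and eventually $H_n\ge u/2$ on $[0,t_N]$. Almost surely, no censored time is tied with another observation. Thus, for $t\le t_N$,

$$-\log\bar G_n(t)=\int_0^t\frac{dH_n^0}{H_n}+O\Big(\frac1{nu^2}\Big),\qquad-\log\bar G(t)=\int_0^t\frac{dH^0}{H}.$$

Replace $H_n$ by $H$ and integrate by parts. This shows that the two expressions differ by $O(N^{-21}u^{-2})=O(u)$. Since $\bar G\ge\bar G(\tau_F)>0$ on $[0,t_N]$ and $n^{-1}\sum_iw_{l,i}=O(1)$, the observations with $T_i\le t_N$ contribute $O(u)$.

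For the remaining observations, $T_i^{-l}$ is bounded. Put

$$a_i=\prod_{j\le i}\Big(1-\frac{\delta_{(j)}}{n-j+1}\Big),\qquad b_i=\prod_{j\le i}\Big(1-\frac{1-\delta_{(j)}}{n-j+1}\Big).$$

Then $a_ib_i=(n-i)/n$ and $a_{i-1}-a_i=\delta_{(i)}/(n\bar G_n(T_{(i)}))$. Telescoping gives

$$\frac1n\sum_{T_i>t_N}\frac{\delta_i}{\bar G_n(T_i)}\le\frac{H_n(t_N)}{\bar G_n(t_N)}=O(u).$$

The same sum with $\bar G$ is at most $H_n(t_N)/\bar G(\tau_F)=O(u)$. ∎

**Proof of Theorem 3.3.** Assume $x_0=0$. We use the following standard facts (Bogachev, 1998).

- The function $\varphi_x$ is log-concave in $h$, and $\varphi_x(h)\le e^{-\psi(h)}$.
- Shifting a centred ball by a vector of Cameron–Martin norm $t$ multiplies its measure by at least $e^{-t^2/2}$.
- By Gaussian isoperimetry, enlarging a set of measure $e^{-s}$ by the Cameron–Martin ball of radius $\sqrt{2s}+1$ gives a set of measure at least $3/4$.

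As in Dereich et al. (2003), apply the last two facts to the centred ball of radius $h/2$. This gives

$$\nu\{x:\varphi_x(h)\ge e^{-3\psi(h/2)-1}\}\ge3/4.\tag{12}$$

*Choice of radii.* Let $P=n^A$, with an integer $A$ fixed below, and let $n$ be large. Choose $h_i=c_i(\log P)^{-\beta}$, $i=1,2$, so that

$$\psi(h_1)>\log P,\qquad3\psi(h_2/2)+1\le\log P .$$

The constants $c_1,c_2$ do not depend on $A$. We can therefore fix $A$ such that $\psi(4h_2)\ge2\log n$.

By (12), on a set $\mathcal S_n$ of measure at least $1/2$, both $\varphi_x(h_1/2)\ge P^{-c}$ and $\varphi_x(h_2)\ge1/P$ hold. For $x\in\mathcal S_n$, concavity bounds the slope of $\log\varphi_x$ on $[h_1,\infty)$ by $2c(\log P)/h_1$. Hence there are $h(x)\in[h_1,h_2]$ and $\epsilon_n=c'(\log n)^{-\beta-1}$ such that

$$\varphi_x(h(x))=1/P,\qquad\varphi_x(h(x)+\epsilon_n)\le2/P .$$

*A random Lipschitz function.* We use a random Voronoi partition, in the spirit of the padded partitions of metric geometry (Lee and Naor, 2005). Draw independent centres $Z_1,\dots,Z_P\sim\nu$ and independent uniform signs $\sigma_1,\dots,\sigma_P$. Put

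$$\chi_k(y)=\Big(\min\big\{2h_2,\min_{j\ne k}\|y-Z_j\|\big\}-\|y-Z_k\|\Big)_+,\qquad\chi=\frac14\sum_k\sigma_k\chi_k .$$

Each $\chi_k$ is 2-Lipschitz, and at most one of them is positive at any point. So $4\chi$ is a difference of two maxima of such functions. It follows that $\chi\in\mathcal L$ for large $n$.

Fix $x\in\mathcal S_n$. Consider the event that one centre $Z_k$ lies within $h(x)$ of $x$, that no other centre lies within $h(x)+\epsilon_n$, and that none of $X_1,\dots,X_n$ lies within $4h_2$. For large $n$, its probability is at least

$$(1-2/P)^{P-1}(1-1/n)\ge1/10 .$$

On this event $\chi_k(x)\ge\epsilon_n$, while $\chi_k(X_i)=0$ for every $i\le n$.

*Conclusion.* Choose large increasing sample sizes $n(i)$ with $\eta_{n(i)}\le4^{-i}$. Take independent functions $\chi^{(i)}$, constructed as above for these sizes, and put $r=2+\sum_{i\ge1}2^{-i}\chi^{(i)}$. This function is 1-Lipschitz, with values in $[1,3]$.

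On the preceding event for $n=n(i)$, reversing $\sigma_k$ leaves the data unchanged and moves $r(x)$ by at least $2^{-i-1}\epsilon_{n(i)}$. Thus the random set

$$B_i=\{x:|\check r_{n(i)}(x)-r(x)|\ge2^{-i-2}\epsilon_{n(i)}\}$$

satisfies $\mathbb E\,\nu(B_i)\ge1/40$. Hence $\mathbb P(\nu(B_i)\ge1/80)\ge1/80$.

By the reverse Fatou lemma and Fubini's theorem, there is a fixed $r$ for which, with positive probability, $\nu(B_i)\ge1/80$ for infinitely many $i$. On that event we also have $\nu(\limsup_iB_i)\ge1/80$. Both assertions follow, because $2^{-i}/\eta_{n(i)}\to\infty$. ∎
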